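\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sec}{\mathcal{S}}
\newcommand{\Tube}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Convexity Does SAG Need?\\ A Tight Rate Analysis Under Sector Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Seiler and Rantzer certified linear rates for SAGA and Finito from two quadratic constraints which
allow a non-convex objective. They found that their linear matrix inequality (LMI) fails for the
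stochastic average gradient method (SAG). We show that this failure reflects a real weakness of SAG.
On smooth finite sums with $n$ terms and condition number $\kappa$ which satisfy the two constraints, SAG
with the best constant stepsize has complexity $\Theta(n\kappa\log(1/\epsilon))$. This is the cost of the
full gradient method, while SAGA needs only $O((n+\kappa)\log(1/\epsilon))$ iterations. We also determine
how much convexity removes the loss. If the objective is $\tau$-quasar-convex with $1/\kappa\le\tau\le1$,
the complexity of SAG is $\Theta((n/\tau+\kappa)\log(1/\epsilon))$. If its curvature is at least $-\ell$,
the complexity is $\Theta((n+\kappa+n\ell/m)\log(1/\epsilon))$, where $m$ is the lower sector bound. The
upper bounds come from one explicit Lyapunov function. For the lower bounds we construct a smooth spiral
ramp, in dimension $O(\log(n\kappa))$, which keeps SAG in orbit around the minimizer. They hold with
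identical components and the usual zero initialization of the gradient table.
\end{abstract}

\section{Introduction}

When a convergence proof covers one optimization method and fails for a very similar one, the fault may
lie with the proof or with the method. This paper decides between these possibilities for two standard
methods for the finite sum problem
\begin{align}
\label{eq:prob}
\minimize_{x\in\R^p}\ \ g(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{align}

SAG \citep{Roux2012,Schmidt2017} and SAGA \citep{Defazio2014} both store one past gradient for each $f_i$
and refresh one of them per iteration. They differ only in the weight given to the new gradient. If the
$f_i$ are convex and $L$-smooth and $g$ is $m$-strongly convex, both reach accuracy $\epsilon$ in
$O((n+\kappa)\log(1/\epsilon))$ iterations, where $\kappa=L/m$. The full gradient method uses
$O(n\kappa\log(1/\epsilon))$ component gradients for the same task.

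Building on \citet{Lessard2016}, \citet{Hu2017} modeled such methods as jump systems and derived an LMI
which certifies their rates. The LMI uses only two quadratic constraints, each of which compares a point
with the minimizer. As a result, their bounds for SAGA and Finito hold for objectives with sector-bounded
gradients, which need not be convex. For SAG they observed numerically that the LMI is infeasible at the
known rate. They traced this to the use of convexity in the proof of \citet{Schmidt2017}, and proposed
richer constraints which encode convexity.

We ask whether SAG itself needs convexity, and if so, how much. Our contributions are the following; see
also Table~\ref{tab:main}.
\begin{enumerate}
\item SAG does not need convexity to converge with large stepsizes. On smooth problems satisfying the two
quadratic constraints, it converges linearly for every stepsize $\alpha\le1/(10L)$.
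\item SAG does need some convexity to be fast. On the same class, its complexity with the best constant
stepsize is $\Theta(n\kappa\log(1/\epsilon))$. It is therefore slower than SAGA by a factor of order
$\min\{n,\kappa\}$, and no refinement of the LMI can close this gap.
\item We quantify the convexity that is needed. For $\tau$-quasar-convex objectives and
$\alpha\le1/(10L)$, the worst-case mean-square rate is $1-\Theta(\min\{m\alpha,\tau/n\})$, with absolute
constants. Star convexity ($\tau=1$) suffices for the classical complexity. Negative curvature of size
$\ell$ is harmless in the worst case exactly when $\ell=O(m+L/n)$.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline
Further assumption on $g$ & Full gradient & SAGA & SAG (this paper)\\ \hline
none & $O(n\kappa)$ & $O(n+\kappa)$ & $\Theta(n\kappa)$\\
$\tau$-quasar-convex, $1/\kappa\le\tau\le1$ & $O(n\kappa)$ & $O(n+\kappa)$ & $\Theta(n/\tau+\kappa)$\\
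$\ell$-weakly convex, $0\le\ell\le L$ & $O(n\kappa)$ & $O(n+\kappa)$ & $\Theta(n+\kappa+n\ell/m)$\\ \hline
\end{tabular}
\caption{Component gradients per unit of $\log(1/\epsilon)$ on smooth problems satisfying the quadratic
constraints \eqref{eq:sector} and \eqref{eq:comp} with $\gamma=0$.}
\label{tab:main}
\end{table}

The lower bound is the main difficulty. A rotating vector field can keep SAG away from the solution
\citep{Morin2019}, but such a field is not a gradient. We imitate it by the gradient of one smooth
function along a long spiral. We then prove that the random iterates enter this spiral from rest and stay
near it.

Section~\ref{sec:prelim} fixes the problem classes. Section~\ref{sec:model} rewrites SAG as a heavy-ball
method. Section~\ref{sec:main} states the rate bounds and compares them with earlier work.
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} lists open directions.

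\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and Background}

Throughout, $n\ge2$, $0<m\le L$, and
\[
\kappa=L/m,\qquad \eta=1/n,\qquad \beta=1-\eta .
\]
Vectors carry the Euclidean norm and matrices the operator norm. The open ball with center $u$ and radius
$r$ is $B(u,r)$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

As in \citet{Hu2017}, $\Sec(m,L)$ is the set of continuously differentiable functions $g$ with a minimizer
$x^*$ such that, for all $x$,
\begin{align}
\label{eq:sector}
\ip{\nabla g(x)-m(x-x^*)}{L(x-x^*)-\nabla g(x)}\ge0 .
\end{align}
Their second constraint concerns $\Delta_i(x)=\nabla f_i(x)-\nabla f_i(x^*)$ and reads
\begin{align}
\label{eq:comp}
\ip{\Delta_i(x)+\gamma(x-x^*)}{L(x-x^*)-\Delta_i(x)}\ge0 .
\end{align}
An $L$-smooth $f_i$ satisfies \eqref{eq:comp} with $\gamma=L$. One can take $\gamma=0$ if $f_i$ is also
convex, and $\gamma=-m$ if it is $m$-strongly convex. None of these inequalities implies convexity.

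Inequality \eqref{eq:sector} places $\nabla g(x)$ in the ball whose diameter joins $m(x-x^*)$ to
$L(x-x^*)$, and \eqref{eq:comp} has a similar meaning. Hence both become weaker when $L$ or $\gamma$
increases, and \eqref{eq:sector} implies
\begin{align}
\label{eq:rsi}
m\|x-x^*\|^2\le\ip{\nabla g(x)}{x-x^*}\le L\|x-x^*\|^2 .
\end{align}
Conversely, expanding \eqref{eq:sector} shows that it holds whenever
\begin{align}
\label{eq:suff}
\ip{\nabla g(x)}{x-x^*}\ge2m\|x-x^*\|^2\quad\text{and}\quad
\|\nabla g(x)\|^2\le\tfrac L2\ip{\nabla g(x)}{x-x^*}.
\end{align}

For $0<\tau\le1$, the function $g$ is \emph{$\tau$-quasar-convex} \citep{Hardt2018,Hinder2020} if
\begin{align}
\label{eq:quasar}
\ip{\nabla g(x)}{x-x^*}\ge\tau\,(g(x)-g(x^*))\qquad\text{for all }x .
\end{align}
The case $\tau=1$ is star convexity. By \eqref{eq:rsi}, every $g\in\Sec(m,L)$ satisfies
$g(x)-g(x^*)\le\frac L2\|x-x^*\|^2$, and so is $(1/\kappa)$-quasar-convex. We call $g$
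\emph{$\ell$-weakly convex} if $g+\frac\ell2\|\cdot\|^2$ is convex.

\subsection{SAG and Its Worst-Case Rate}

Let $i_0,i_1,\ldots$ be independent and uniform on $\{1,\ldots,n\}$, and let $\E_k$ denote expectation
given $i_0,\ldots,i_{k-1}$. SAG keeps a table $y_1^k,\ldots,y_n^k$ with mean $\bar y^k$ and iterates
\begin{align}
\label{eq:sag}
y_i^{k+1}=\begin{cases}\nabla f_i(x^k)&\text{if }i=i_k,\\ y_i^k&\text{otherwise,}\end{cases}
\qquad\qquad x^{k+1}=x^k-\alpha\bar y^{k+1}.
\end{align}
SAGA uses the same table and sets $x^{k+1}=x^k-\alpha s^k$, where
\begin{align}
\label{eq:s}
s^k=\nabla f_{i_k}(x^k)-y_{i_k}^k+\bar y^k,\qquad \E_ks^k=\nabla g(x^k).
\end{align}

For $1/\kappa\le\tau\le1$, let $\mathcal P_\tau$ be the class of problems \eqref{eq:prob}, in any
dimension, in which $g\in\Sec(m,L)$ is $\tau$-quasar-convex and each $f_i$ is $L$-smooth and satisfies
\eqref{eq:comp} with $\gamma=0$. Thus $\mathcal P_{1/\kappa}$ is defined by smoothness and the two
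quadratic constraints alone. The worst-case rate of SAG is
\begin{align}
\label{eq:rate}
\rho^2(\alpha,\tau)=\sup\ \limsup_{k\to\infty}\big(\E\|x^k-x^*\|^2\big)^{1/k},
\end{align}
where the supremum is over $\mathcal P_\tau$ and $x^0$, with $y_i^0=0$. By the \emph{complexity} of SAG on
a class we mean $\log(1/\epsilon)/\sup_{\alpha>0}(1-\rho^2)$.

\section{A Heavy-Ball Model for SAG}
\label{sec:model}

From \eqref{eq:sag} and \eqref{eq:s} we have $\bar y^{k+1}=\beta\bar y^k+s^k/n$. With the convention
$x^{-1}=x^0+\alpha\bar y^0$, this gives
\begin{align}
\label{eq:hb}
x^{k+1}=x^k+\beta(x^k-x^{k-1})-\frac\alpha n s^k .
\end{align}
So SAG is the heavy-ball method of \citet{Polyak1964}, with friction $1/n$, driven by the SAGA direction.

Our lower bounds use identical components $f_1=\cdots=f_n=g$ and $y_i^0=0$. In that case put
$f=\frac\alpha ng$, multiply the table by $\alpha/n$, and write $v^k=x^k-x^{k-1}$. The table now stores
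gradients of $f$, and
\begin{align}
\label{eq:norm}
v^k=-\sum_{i=1}^ny_i^k,\qquad v^{k+1}=v^k-\nabla f(x^k)+y^k_{i_k}=\beta v^k-\nabla f(x^k)+\zeta^k,
\end{align}
where $\zeta^k=y_{i_k}^k-\bar y^k$. We call this \emph{normalized SAG on $f$}. Its noise is controlled by
$\Sigma^k=\sum_i\|y_i^k-\bar y^k\|^2$:
\begin{align}
\label{eq:noise}
\E_k\zeta^k=0,\quad \E_k\|\zeta^k\|^2=\eta\Sigma^k,\quad \|\zeta^k\|^2\le\Sigma^k,\quad
\E_k\Sigma^{k+1}\le\beta\Sigma^k+\|\nabla f(x^k)+\eta v^k\|^2 .
\end{align}
The last bound follows from $\Sigma^{k+1}\le\sum_i\|y_i^{k+1}-\bar y^k\|^2$ and $\bar y^k=-\eta v^k$.

This model suggests the answer, by the following informal argument. Suppose the iterate circles the
minimizer at unit distance with speed $\omega$. It then withstands an inward force $\omega^2$. The sector
condition requires only an inward force $\alpha m/n$, so $\omega^2\approx\alpha m/n$ is enough. Friction
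removes energy $\omega^2/n$ per step. A gently descending ramp can replace this energy, and smoothness
allows a ramp of height about $\alpha L/n$. The orbit can therefore last about $n\kappa$ steps.
Quasar-convexity limits the height to $\omega^2/\tau$, and then the orbit lasts $n/\tau$ steps. SAGA has no
inertia, and simply follows the inward force.

\section{Tight Rate Analysis of SAG Under Sector Constraints}
\label{sec:main}

\subsection{A Linear Rate Without Convexity}

\begin{theorem}
\label{thm:upper}
Let $g\in\Sec(m,L)$ be $L$-smooth and $\tau$-quasar-convex, and let each $f_i$ satisfy \eqref{eq:comp} with
$\gamma\in\{-m,0,L\}$. Put $\bar L=L$ if $\gamma\le0$, and $\bar L=L^2/m$ if $\gamma=L$. For
$0<\alpha\le1/(10\bar L)$ and any initialization, SAG satisfies
\begin{align}
\label{eq:upper}
\E\|x^k-x^*\|^2\le2\left(1-\Big(\frac2{m\alpha}+\frac{8n}\tau\Big)^{-1}\right)^kR^0,
\end{align}
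where
\[
R^0=2\|x^0-x^*\|^2+8\alpha n\,(g(x^0)-g(x^*))+4\alpha^2n^2\|\bar y^0\|^2
+6\alpha^2\sum_{i=1}^n\|y_i^0-\nabla f_i(x^*)\|^2 .
\]
\end{theorem}

The proof is in Section~\ref{sec:pfupper}. It links two consecutive iterates by smoothness instead of
convexity, and pays for the resulting error with the kinetic energy lost to friction.

\subsection{A Matching Lower Bound for Every Stepsize}

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C_0$ such that the following statements hold for all $n\ge2$, $\kappa\ge1$
and $\tau\in[1/\kappa,1]$.
\begin{enumerate}
\item If $\alpha\ge2/L$, then $\rho^2(\alpha,\tau)\ge1$. This is witnessed by $f_i(x)=\frac L2x^2$.
\item If $0<\alpha<2/L$, then
\begin{align}
\label{eq:lower}
\rho^2(\alpha,\tau)\ge1-\min\Big\{4m\alpha,\ \frac{C_0\tau}n\Big\}.
\end{align}
This is witnessed by a problem with $f_1=\cdots=f_n=g$, where $g\in\Sec(m,m/\tau)$ is $(m/\tau)$-smooth and
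$p\le C_0\log(n/\tau)$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:pflower}--\ref{sec:launch}. The function $g$ depends on $n$, $m$,
$\tau$ and $\alpha$. It does not depend on the sampled indices, the number of iterations or the target
accuracy. Proposition~\ref{prop:orbit} also bounds the probability of slow progress at every finite $k$.
We have not tried to make $C_0$ small.

\begin{corollary}[Complexity of SAG]
\label{cor:main}
The following statements hold with absolute constants.
\begin{enumerate}
\item For $0<\alpha\le1/(10L)$, one has $1-\rho^2(\alpha,\tau)=\Theta(\min\{m\alpha,\tau/n\})$.
\item The complexity of SAG on $\mathcal P_\tau$ is $\Theta((n/\tau+\kappa)\log(1/\epsilon))$. In
particular, on $\mathcal P_{1/\kappa}$ it is $\Theta(n\kappa\log(1/\epsilon))$.
\item For $0\le\ell\le L$, the complexity of SAG on the problems in $\mathcal P_{1/\kappa}$ with
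$\ell$-weakly convex $g$ is $\Theta((n+\kappa+n\ell/m)\log(1/\epsilon))$.
\item If $n\ge\kappa$, the complexity of SAG on all problems with $g\in\Sec(m,L)$ and $L$-smooth $f_i$ is
$\Theta(n\kappa\log(1/\epsilon))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement 1 combines the two theorems. For Statement 2, take $\alpha=1/(10L)$ in Theorem~\ref{thm:upper},
and note that Theorem~\ref{thm:lower} gives $1-\rho^2\le\min\{8/\kappa,C_0\tau/n\}$ for every $\alpha$.

If $g$ is $\ell$-weakly convex, then $g(x)-g(x^*)\le\ip{\nabla g(x)}{x-x^*}+\frac\ell2\|x-x^*\|^2$. By
\eqref{eq:rsi}, inequality \eqref{eq:quasar} holds with $\tau=m/(m+\ell)$, which gives the upper bound in
Statement 3. For the lower bound with $\ell\ge m$, use Theorem~\ref{thm:lower} with $\tau=m/\ell$. Its
witnesses are convex or $\ell$-smooth, hence $\ell$-weakly convex. For $\ell<m$, use the convex quadratics
of Lemma~\ref{lem:quad} below.

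For Statement 4, Theorem~\ref{thm:upper} with $\gamma=L$ and $\tau=1/\kappa$ gives the factor
$20\kappa^2+8n\kappa\le28n\kappa$. The lower bound holds because the class contains $\mathcal P_{1/\kappa}$.
\end{proof}

We now relate these results to existing bounds and techniques.

\begin{enumerate}
\item (SAGA and Finito) Using only \eqref{eq:sector} and \eqref{eq:comp} with $\gamma=0$, \citet{Hu2017}
certify the rate $1-\min\{\frac1{3n},\frac m{10L}\}$ for SAGA with $\alpha=\frac1{3L}$; see also
Remark~\ref{rem:saga}. In the setting of Statement 4, they obtain the complexity
$O((n+\kappa^2)\log(1/\epsilon))$ for SAGA, and $O(n\log(1/\epsilon))$ for Finito when $n\ge48\kappa^2$.
Under this last condition SAG is slower than both by a factor of order $\kappa$. We know of no earlier
result which separates the linear rates of SAG and SAGA on sector-bounded objectives.

\item (Upper bounds for SAG) For convex $f_i$ and strongly convex $g$, \citet{Schmidt2017} prove the rate
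$1-\min\{\frac m{16L},\frac1{8n}\}$ at $\alpha=\frac1{16L}$. \citet{Morin2019} prove convergence for convex
$f_i$ and $\alpha<\frac1{2L}$. Theorem~\ref{thm:upper} with $\tau=1$ gives the same order as the first
result without convexity of $f_i$ or $g$. \citet{Driggs2022} and \citet{Zhu2026} analyze SAG on non-convex
problems too, with stepsizes which decrease with $n$. Their non-convex guarantees are sublinear bounds on
stationarity.

\item (Lyapunov functions) The ingredients of our Lyapunov function are known. A function value at a
shifted point appears in \citet{Schmidt2017}, and the table term appears in \citet{Hu2017}. The
momentum-corrected iterate is a standard device for the heavy-ball method
\citep{Ghadimi2015,Sebbouh2021}, as is the kinetic energy.

\item (Lower bounds) \citet{Goujaud2023} use planar cycles to bound the rate of the deterministic
heavy-ball method on strongly convex functions. Decaying spirals are used by \citet{PV2026a} and
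\citet{Hernanz2026}, and \citet{PV2026b} mix frequencies so that a spiral does not return close to itself.
These constructions interpolate gradients along one deterministic trajectory. Here the trajectory is
random, so the function must attract a whole neighborhood of the spiral. \citet{Guille2022} prove lower
bounds for first-order methods under one-point conditions related to \eqref{eq:sector}, for a class which
imposes no Lipschitz bound on the gradient.
\end{enumerate}

\subsection{Further Discussion of the LMI}

Theorem~\ref{thm:lower} shows that no valid analysis can give SAG the rate of SAGA from smoothness and the
two constraints. At large stepsizes, the LMI of \citet{Hu2017} cannot even certify convergence. This
follows from a version of the rotation example which \citet{Morin2019} study numerically.

\begin{remark}
\label{rem:lmi}
Let $L>m$ and $\frac{4(L+m)}{(2n-1)(L-m)^2}\le\alpha<\frac2L$. The proof of the LMI condition uses only
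\eqref{eq:sector} and \eqref{eq:comp}, so it also applies when every $\nabla f_i$ is replaced by the map
$x\mapsto\nu x$ on $\mathbb C=\R^2$, provided $|\nu-\frac{L+m}2|\le\frac{L-m}2$. Define $\omega$ and $\nu$ by
\[
1-\cos\omega=\frac{\alpha(L+m)}{2(2n-1)},\qquad \nu=\frac{L+m}2-\mathrm i\,\frac{\sin\omega}\alpha .
\]
The bound $\sin^2\omega\le2(1-\cos\omega)$ shows that $\nu$ is admissible. The expectation of \eqref{eq:hb}
has the solution $\E x^k=e^{\mathrm i\omega k}$. Hence the LMI is infeasible for every $\rho<1$.
\end{remark}

For $\kappa\ge2$, the assumptions thus have distinct roles. The two constraints alone can certify only
stepsizes of order at most $1/(nL)$. Smoothness of $g$ extends stability to stepsizes of order $1/L$, but
the complexity is then still $\Theta(n\kappa\log(1/\epsilon))$. Quasar-convexity turns the larger stepsize
into a faster rate.

\section{Main Technical Proofs}
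\label{sec:proofs}

\subsection{Proof of the Upper Bound (Theorem~\ref{thm:upper})}
\label{sec:pfupper}

Assume $x^*=0$ and $g(x^*)=0$. Write $G^k=\nabla g(x^k)$ and
\[
b^k=\alpha n\bar y^k,\quad z^k=x^k-\beta b^k,\quad W^k=\frac1n\sum_i\|\Delta_i(x^k)\|^2,\quad
Y^k=\frac1n\sum_i\|y_i^k-\nabla f_i(x^*)\|^2 .
\]
Averaging \eqref{eq:comp} gives $W^k\le(L-\gamma)\ip{G^k}{x^k}+L\gamma\|x^k\|^2$. Moreover, $s^k$ is the
difference between $\Delta_{i_k}(x^k)$ and the centered version of $y_{i_k}^k-\nabla f_{i_k}(x^*)$. With
\eqref{eq:rsi}, we obtain
\begin{align}
\label{eq:basic}
W^k\le\bar L\ip{G^k}{x^k},\qquad \E_k\|s^k\|^2\le2W^k+2Y^k,\qquad \E_kY^{k+1}=\beta Y^k+\eta W^k .
\end{align}
By Section~\ref{sec:model}, $b^{k+1}=\beta b^k+\alpha s^k$ and $x^{k-1}=x^k+b^k/n$. Hence
$z^{k+1}=x^k-b^{k+1}=z^k-\alpha s^k$, and
\[
\E_k\big[\|z^{k+1}\|^2+\|b^{k+1}\|^2\big]=\|z^k\|^2+\beta^2\|b^k\|^2-2\alpha\ip{G^k}{x^k}
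+4\alpha\beta\ip{G^k}{b^k}+2\alpha^2\E_k\|s^k\|^2 .
\]
Smoothness of $g$ gives $\ip{G^k}{b^k}\le n\,(g(x^{k-1})-g(x^k))+\frac L{2n}\|b^k\|^2$. We therefore define
\begin{align}
\label{eq:V}
V^k=\|z^k\|^2+\|b^k\|^2+4\alpha(n-1)g(x^{k-1})+6\alpha^2nY^k .
\end{align}
Using \eqref{eq:basic}, $1-\beta^2\ge\frac3{2n}$ and $10\alpha\bar L\le1$, we get
\begin{align*}
\E_kV^{k+1}-V^k&\le-2\alpha\ip{G^k}{x^k}+10\alpha^2W^k-\Big(1-\beta^2-\frac{2\alpha L}n\Big)\|b^k\|^2
-2\alpha^2Y^k\\
&\le-\Big(\alpha\ip{G^k}{x^k}+\frac1n\|b^k\|^2+2\alpha^2Y^k\Big)=:-D^k .
\end{align*}

It remains to compare $V^k$ with $D^k$. Smoothness gives $\|G^k\|^2\le2Lg(x^k)$, and so
\[
g(x^{k-1})\le g(x^k)+\frac{\|G^k\|^2}{2L}+\frac L{n^2}\|b^k\|^2\le2g(x^k)+\frac L{n^2}\|b^k\|^2 .
\]
Together with \eqref{eq:rsi} and \eqref{eq:quasar}, this yields
\[
V^k\le2\|x^k\|^2+8\alpha ng(x^k)+4\|b^k\|^2+6\alpha^2nY^k\le\Big(\frac2{m\alpha}+\frac{8n}\tau\Big)D^k .
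\]
Thus $\E V^k$ contracts by the factor in \eqref{eq:upper}. Finally, $V^0\le R^0$ and
$\|x^k\|^2\le2\|z^k\|^2+2\|b^k\|^2\le2V^k$. \qed

\begin{remark}
\label{rem:saga}
The known SAGA bound in Table~\ref{tab:main} also follows from \eqref{eq:basic}. For SAGA with
$\alpha\le1/(5\bar L)$, the quantity $\|x^k\|^2+3\alpha^2nY^k$ decreases in conditional expectation by at
least $\alpha m\|x^k\|^2+\alpha^2Y^k$. This gives the rate $1-\min\{m\alpha,\frac1{3n}\}$.
\end{remark}

\subsection{Proof of the Lower Bound (Theorem~\ref{thm:lower})}
\label{sec:pflower}

Scalar quadratics dispose of the extreme parameter ranges.

\begin{lemma}
\label{lem:quad}
Let $p=1$, $x^0\ne0$ and $y_i^0=0$.
\begin{enumerate}
\item If $f_i(x)=\frac L2x^2$ and $\alpha\ge2/L$, then $\E(x^k)^2$ does not tend to zero.
\item If $f_i(x)=\frac m2x^2$ and $\alpha>0$, then $\limsup_k(\E(x^k)^2)^{1/k}\ge1-\min\{4m\alpha,1/n\}$.
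\end{enumerate}
\end{lemma}
\begin{proof}
For Statement 1, consider normalized SAG on $f(x)=\frac\nu2x^2$ with $\nu=\alpha L/n$. Let
$I^k=\nu(x^k)^2+(1-\nu)(v^k)^2+\sum_i(y_i^k)^2$. Since $v^{k+1}+\nu x^k=v^k+y^k_{i_k}$, expanding the squares
gives
\[
I^{k+1}=I^k+\nu(v^k)^2+2v^ky_{i_k}^k,\qquad \E_kI^{k+1}=I^k+(\nu-2/n)(v^k)^2\ge I^k .
\]
So $\E I^k\ge I^0>0$. If $\E(x^k)^2$ tended to zero, so would $\E(v^k)^2$ and $\E\sum_i(y_i^k)^2$, which is
a contradiction.

For Statement 2, equation \eqref{eq:hb} shows that $\E x^k$ obeys a linear recursion with characteristic
polynomial $(z-1)(z-\beta)+m\alpha z/n$. We have $x^{-1}=x^0$, and $1$ is not a root, so the initial state
is not an eigenvector. Hence $\limsup_k|\E x^k|^{1/k}$ is the largest modulus of a root. The roots have
product $\beta$, which gives the bound $1-1/n$. If $4m\alpha\le1/n$, the polynomial is nonpositive at
$1-2m\alpha$ and positive at $1$, which gives the bound $1-4m\alpha$.
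\end{proof}

The remaining range is covered by the next result, which is proved in
Sections~\ref{sec:ramp}--\ref{sec:launch}.

\begin{proposition}
\label{prop:orbit}
There are absolute constants $\varepsilon\in(0,1)$ and $C_1\ge1$ with the following property. Let
$\omega,\Lambda>0$ satisfy
\begin{align}
\label{eq:regime}
\omega\le\varepsilon\Lambda,\qquad \eta\le\varepsilon\Lambda,\qquad \Lambda^2\le\eta,
\end{align}
and put $\delta=\eta\omega/\Lambda^2$. Then there are $p\le C_1\log(1/\omega)$, a $C_1\Lambda^2$-smooth
function $f:\R^p\to\R$, and a point $x^0\ne0$ such that
\begin{align}
\label{eq:fsector}
\ip{\nabla f(x)}x\ge\tfrac12\omega^2\|x\|^2,\qquad \|\nabla f(x)\|^2\le C_1\Lambda^2\ip{\nabla f(x)}x
\end{align}
for all $x$, and normalized SAG on $f$ with $y_i^0=0$ satisfies
\begin{align}
\label{eq:slow}
\Prob\Big(\|x^k\|\ge\tfrac12e^{-2\delta\omega k}\|x^0\|\Big)\ge\tfrac14e^{-C_1\omega^2k}
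\qquad\text{for all }k\ge0 .
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:quad} gives Statement 1 and the term $4m\alpha$ in \eqref{eq:lower}. For the other term, let
$\alpha<2/L$ and set
\[
\omega^2=\frac{4m\alpha}n,\qquad \Lambda^2=\frac{m\alpha}{2C_1n\tau}.
\]
Since $m/\tau\le L$, we have $\Lambda^2\le\eta$. If $\omega>\varepsilon\Lambda$, then
$1/n<8C_1\tau/(\varepsilon^2n)$. If $\eta>\varepsilon\Lambda$, then $4m\alpha<8C_1\tau/(\varepsilon^2n)$. In
either case, Statement 2 of Lemma~\ref{lem:quad} proves \eqref{eq:lower}.

Otherwise Proposition~\ref{prop:orbit} applies, and we take $f_i=g=\frac n\alpha f$. This function is
$(m/\tau)$-smooth. By \eqref{eq:fsector}, it satisfies \eqref{eq:suff} with $x^*=0$ and with $m/\tau$ in
place of $L$. Hence $g\in\Sec(m,m/\tau)$. It follows that $g\in\Sec(m,L)$, that $g$ is
$\tau$-quasar-convex, and that \eqref{eq:comp} holds for all $\gamma\ge-m$. So the problem lies in
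$\mathcal P_\tau$. Since $\omega^2\le\delta\omega=8C_1\tau/n$, inequality \eqref{eq:slow} gives
\[
\E\|x^k\|^2\ge\tfrac1{16}\exp\big(-8C_1(4+C_1)\tau k/n\big)\|x^0\|^2 .
\]
This proves \eqref{eq:lower}. The dimension bound follows from $\omega\ge\Lambda\sqrt\tau\ge\sqrt\tau/n$.
\end{proof}

\subsection{Construction of the Spiral Ramp}
\label{sec:ramp}

\paragraph{Constants.}
We first choose a large absolute constant $M$, and then choose $\varepsilon$ small in terms of $M$. The
symbols $C$, $c$ and $O(\cdot)$ refer to positive absolute constants which do not depend on $M$,
$\varepsilon$ or the dimension. We write $X=o(Y)$ if $\|X\|/Y$ is bounded by a function of $(M,\varepsilon)$
which tends to zero as $\varepsilon\to0$. Define a stiffness $K$ and a radius $r$ by
\begin{align}
\label{eq:Kr}
K=M\omega(\omega+\eta),\qquad r=\frac\omega{M^2(\omega+\eta)},\qquad\text{so that}\quad
Kr=\frac{\omega^2}M,\quad r\le\frac1{M^2}.
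\end{align}
The assumptions \eqref{eq:regime} imply
\begin{align}
\label{eq:small}
\Lambda,\omega,\eta,\delta\le\varepsilon,\qquad \omega^2\le\delta\omega=o(\min\{\eta,\omega\}),\qquad
\delta\eta=o(\omega),\qquad K=o(\Lambda^2),\qquad K=o(\eta).
\end{align}
Fix a smooth nonincreasing function $\chi:\R\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on
$[2,\infty)$.

\paragraph{The spiral.}
Identify $\R^p$ with $\mathbb C^J$, equipped with the real inner product. Given frequencies
$\lambda_1,\ldots,\lambda_J\in[1,2]$, set
\[
A=\diag(\mathrm i\lambda_j)-\delta I,\qquad u=J^{-1/2}(1,\ldots,1),\qquad a=Au,\qquad
\Gamma=\{e^{tA}u:t\in\R\}\cup\{0\}.
\]
The matrix $e^{tA}$ is $e^{-\delta t}$ times an orthogonal matrix. We have $\|u\|=1$,
$1\le\|a\|\le\|A\|\le3$, and $\ip{Ax}x=-\delta\|x\|^2$. The curve $\Gamma$ contracts very slowly. Even so,
suitable frequencies give it a tubular neighborhood of constant relative width.

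\begin{lemma}
\label{lem:tube}
There are absolute constants $c_1,r_0\in(0,1/10]$ and a choice of $J\le C\log(1/\delta)$ frequencies for
which the following statements hold.
\begin{enumerate}
\item $\|e^{tA}u-u\|\ge c_1\min\{|t|,1\}$ for all real $t$.
\item The map $(t,w)\mapsto x=e^{tA}(u+w)$, defined for $t\in\R$, $w\perp a$ and $\|w\|<r_0$, is a
diffeomorphism onto an open set $\Tube\supset B(u,r_0/3)$. The unique point of $\Gamma$ nearest to $x$ is
$e^{tA}u$.
\item The coordinate $t(x)$ satisfies $\|\nabla t(x)\|\le C/\|x\|$ and $\|\nabla^2t(x)\|\le C/\|x\|^2$ on
$\Tube$. At $x=u+w$, one has $\nabla t(x)=a/\ip a{Ax}$ and $\ip a{Ax}\ge1/2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tube}. Since $\delta\ge\omega$, we have $p=2J\le C\log(1/\omega)$.

We use these coordinates to sweep a function along the spiral. If $\Theta$ is smooth and vanishes outside
$B(u,r_0/2)$, define
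\[
\widehat\Theta\big(e^{tA}(u+w)\big)=e^{-2\delta t}\Theta(u+w)\ \text{ on }\Tube,\qquad
\widehat\Theta=0\ \text{ elsewhere}.
\]
The part of $\Tube$ with $\|w\|\le r_0/2$ is closed in $\R^p\setminus\{0\}$, so $\widehat\Theta$ is smooth
away from the origin. Its gradient is \emph{equivariant}:
$\nabla\widehat\Theta(e^{sA}x)=e^{sA}\nabla\widehat\Theta(x)$. In particular, the norm of its Hessian does
not depend on $t$. By the chain rule at $t=0$, this norm is at most $C\|\Theta\|_{C^2}$, where
$\|\Theta\|_{C^2}=\sup(|\Theta|+\|\nabla\Theta\|+\|\nabla^2\Theta\|)$. The gradient tends to zero at the
origin, so $\widehat\Theta$ is $C\|\Theta\|_{C^2}$-smooth on $\R^p$. At $x=u+w$, the chain rule gives
\begin{align}
\label{eq:lift}
\nabla\widehat\Theta(x)=\nabla\Theta(x)-\frac{2\delta\Theta(x)+\ip{\nabla\Theta(x)}{Ax}}{\ip a{Ax}}\,a .
\end{align}

\paragraph{The required force.}
Put
\[
T=e^{\omega A},\qquad \sigma=e^{-\delta\omega},\qquad N=(1+\beta)I-T-\beta T^{-1}.
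\]
The sequence $x^k=T^ku$ solves \eqref{eq:norm} without noise if $\nabla f(x)=Nx$ on $\Gamma$. The symmetric
and skew-symmetric parts of $N$ are
\begin{align*}
N_+&=\diag\big((1-\sigma)(1-\beta/\sigma)+(\sigma+\beta/\sigma)(1-\cos\omega\lambda_j)\big),\\
N_-&=-(\sigma-\beta/\sigma)\diag(\mathrm i\sin\omega\lambda_j).
\end{align*}
By \eqref{eq:small}, $(1-\sigma)(1-\beta/\sigma)=O(\delta\omega\eta)=o(\omega^2)$ and
$\sigma-\beta/\sigma=(1+o(1))\eta$. Therefore
\begin{align}
\label{eq:N}
\tfrac34\omega^2I\le N_+\le5\omega^2I,\qquad \|N_-\|\le C\eta\omega,
\end{align}
and $N_-u=-(\sigma-\beta/\sigma)\omega a+O(\eta\omega(\delta+\omega^2))$. Define a scalar $H$ and a vector
$a_\perp\perp a$ by
\begin{align}
\label{eq:H}
N_-u=-2\delta H\frac a{\|a\|^2}+a_\perp .
\end{align}
Then $2\delta H=(1+o(1))\eta\omega\|a\|^2$, so $0<H\le C\Lambda^2$. Also
$\|a_\perp\|\le C\eta\omega(\delta+\omega^2)\le\min\{\eta\omega,Kr\}$.

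\paragraph{The ramp.}
We flatten $\|x\|^2$ near $u$ while keeping it nondecreasing along rays. Let
\[
\theta(x)=\chi\Big(\frac8{r_0}\Big\|\frac x{\|x\|}-u\Big\|\Big)\,\chi\Big(\frac8{r_0}\big|\|x\|-1\big|\Big),
\qquad \Theta_1(x)=\theta(x)(1-\|x\|^2),\qquad \Phi(x)=\|x\|^2+\Theta_1(x).
\]
The function $\theta$ vanishes outside $B(u,r_0/2)$, and $\theta=\Phi=1$ on $B(u,r_0/16)$. Since
$(1-\|x\|^2)\ip{\nabla\theta(x)}x\ge0$, we have $\ip{\nabla\Phi(x)}x\ge2(1-\theta(x))\|x\|^2$. Since
$1-\theta$ is nonnegative and $C$-smooth, $\|\nabla\theta\|^2\le C(1-\theta)$. It follows that
\begin{align}
\label{eq:Phi}
\|\nabla\Phi(x)\|^2\le C(1-\theta(x))\|x\|^2\le C\ip{\nabla\Phi(x)}x .
\end{align}
We also need a narrow groove which holds the iterates near $\Gamma$:
\[
\Theta_2(x)=\chi\Big(\frac{\|x-u\|}r\Big)\Big(\ip{a_\perp}{x-u}+\frac K2\|x-u\|^2\Big).
\]
For large $M$ it is supported in $B(u,r_0/16)$. It satisfies $|\Theta_2|+\|\nabla\Theta_2\|\le CKr$ and
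$\|\nabla^2\Theta_2\|\le CK$. Now define
\begin{align}
\label{eq:h}
\Psi(x)=\|x\|^2+\widehat\Theta_1(x),\qquad h(x)=\tfrac12\ip x{N_+x}+H\Psi(x)+\widehat\Theta_2(x).
\end{align}

\begin{lemma}
\label{lem:h}
The function $h$ is $C\Lambda^2$-smooth, its gradient is equivariant, and the following statements hold.
\begin{enumerate}
\item For all $x$, $\ip{\nabla h(x)}x\ge\frac12\omega^2\|x\|^2$ and
$\|\nabla h(x)\|^2\le C\Lambda^2\ip{\nabla h(x)}x$.
\item If $w\perp a$ and $\|w\|\le r$, then $\nabla h(u+w)=N(u+w)+Kw+O(\eta\omega\|w\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Smoothness follows from $\omega^2+H+K\le C\Lambda^2$. Equivariance holds because $N_+$ commutes with $A$.

On $\Tube$ we have $\Psi(e^{tA}(u+w))=e^{-2\delta t}\Phi(u+w)$, so \eqref{eq:lift} also holds with
$(\Psi,\Phi)$ in place of $(\widehat\Theta,\Theta)$. Thus at $x=u+w$ we have $\nabla\Psi=\nabla\Phi+\xi a$
with $|\xi|\le C(\delta+\|\nabla\Phi\|)$. At this point $\ip ax=-\delta$. By \eqref{eq:Phi} and Young's
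inequality,
\[
\ip{\nabla\Psi(x)}x\ge c\|\nabla\Phi(x)\|^2-C\delta(\delta+\|\nabla\Phi(x)\|)
\ge c'\|\nabla\Psi(x)\|^2-C'\delta^2\|x\|^2 .
\]
The inequality between the first and last expressions extends to $\Tube$ by equivariance. It also holds
outside $\Tube$, where $\nabla\Psi(x)=2x$. Similarly, \eqref{eq:lift} and \eqref{eq:Kr} give
$\|\nabla\widehat\Theta_2(x)\|\le C\omega^2\|x\|/M$ everywhere. Since
$H\delta^2=O(\delta\eta\omega)=o(\omega^2)$, we obtain from \eqref{eq:N} that
\[
\ip{\nabla h(x)}x\ge\tfrac12\omega^2\|x\|^2+c'H\|\nabla\Psi(x)\|^2,\qquad
\|\nabla h(x)\|^2\le C\omega^4\|x\|^2+2H^2\|\nabla\Psi(x)\|^2 .
\]
Statement 1 follows.

For Statement 2, apply \eqref{eq:lift} to $H\Phi+\Theta_2$. At $u+w$ this function has value
$H+\ip{a_\perp}w+\frac K2\|w\|^2$ and gradient $a_\perp+Kw$. Both $a_\perp$ and $w$ are orthogonal to $a$,
and $\ip w{Aw}=-\delta\|w\|^2$. So the terms with $K$ cancel in the numerator in \eqref{eq:lift}, which
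equals
\[
2\delta H+2\delta\ip{a_\perp}w+\ip{a_\perp}{Aw}=2\delta H+O(\eta\omega\|w\|).
\]
The denominator is $\|a\|^2+O(\|w\|)$, and $\delta H=O(\eta\omega)$. By \eqref{eq:H}, the gradient of
$H\Psi+\widehat\Theta_2$ at $u+w$ is $N_-u+Kw+O(\eta\omega\|w\|)$. It remains to add $N_+(u+w)$ and use
$N_-w=O(\eta\omega\|w\|)$.
\end{proof}

\paragraph{The spring.}
SAG starts at rest, so we add a spring which will bring it up to speed. Let $a_0=a/\|a\|$,
$r_1=c_1^2/15000$, and $\psi(s)=\int_0^s(\min\{z,2-z\})_+\,dz$, where $z_+=\max\{z,0\}$. Thus
$0\le\psi\le1$, $0\le\psi'(s)\le s_+$, and $\psi(s)=s_+^2/2$ for $s\le1$. Define
\begin{align}
\label{eq:f}
P(x)=\Lambda^2\,\psi(\ip{u-x}{a_0})\,\chi\Big(\frac{1-\ip xu}{r_1}\Big),\qquad f=h+P .
\end{align}

\begin{lemma}
\label{lem:f}
The function $f$ is $C\Lambda^2$-smooth and satisfies \eqref{eq:fsector} for large $C_1$. Moreover,
$\nabla f=\nabla h$ at every point $e^{tA}(u+w)$ with $t\ge0$, $w\perp a$ and $\|w\|\le r$.
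\end{lemma}
\begin{proof}
The functions $\psi$ and $\chi$ and their derivatives are bounded and Lipschitz, so $P$ is
$C\Lambda^2$-smooth. Write $s(x)=\ip{u-x}{a_0}$. Then $\ip{\nabla s}x=s(x)+\delta/\|a\|\ge s(x)$. Also
$\ip xu\ge1/2$ wherever the factor $\chi$ in \eqref{eq:f} has nonzero derivative. Omitting arguments, we get
\[
\ip{\nabla P(x)}x\ge c\Lambda^2\big((\psi')^2\chi+\psi|\chi'|\big)\ge c'\|\nabla P(x)\|^2/\Lambda^2 .
\]
Together with Statement 1 of Lemma~\ref{lem:h}, this proves \eqref{eq:fsector}.

Now let $x=e^{tA}(u+w)$ be as in the lemma. For $0\le t\le1/50$ we have $\|x-u\|\le r+3t\le1/6$, so
$\frac d{dt}s(x)=-\ip{Ax}{a_0}\le-1/2$. Since $s(x)=0$ at $t=0$, it follows that $s(x)\le0$. For $t\ge1/50$,
Statement 1 of Lemma~\ref{lem:tube} gives
\[
\ip xu\le1-\tfrac12\|e^{tA}u-u\|^2+r\le1-3r_1+r\le1-2r_1 .
\]
In both cases the nonnegative function $P$ vanishes at $x$, and hence so does its gradient.
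\end{proof}

\subsection{Stochastic Stability of the Orbit}
\label{sec:track}

Consider a state of normalized SAG on $f$ with $x^k\in\Tube$. Its position error and velocity error are
\[
d^k=x^k-e^{t(x^k)A}u,\qquad q^k=x^k-Tx^{k-1}.
\]
We measure them by a form modeled on \eqref{eq:V}, and then normalize by the scale of the spiral:
\begin{align}
\label{eq:U}
Q(d,q)=\|q\|^2+\|\beta q+\eta d\|^2+2K\|d\|^2,\qquad
U^k=\frac{M^6}{\omega^2}\,e^{2\delta t(x^k)}\big(Q(d^k,q^k)+4\Sigma^k\big).
\end{align}
We call the state \emph{good} if $x^k\in\Tube$, $t(x^k)\ge0$ and $U^k<1$.

\begin{lemma}
\label{lem:track}
There is an absolute constant $C_2$ such that the following holds with $\varpi=C_2M^6\omega^2$. If the
state at time $k$ is good, then $x^{k+1}\in\Tube$ and $0\le t(x^{k+1})-t(x^k)\le2\omega$ for every value of
$i_k$, and
\begin{align}
\label{eq:track}
\E_k[1-U^{k+1}]\ge(1-\varpi)(1-U^k).
\end{align}
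\end{lemma}
\begin{proof}
We drop the index $k$ and mark time $k+1$ by a plus sign. Since $U<1$ and $K\ge\omega^2$, each of $\|q\|$,
$\sqrt\Sigma$, $\sqrt K\|d\|$, $\omega\|d\|$ and $\frac12\eta\|d\|$ is at most $e^{-\delta t(x)}\omega/M^3$.
In particular $e^{\delta t(x)}\|d\|\le3r/M\le r$. By Lemma~\ref{lem:f}, this step of SAG is a step on $h$.

Multiplying the iterate and the table by $e^{-t(x)A}$ commutes with a step on $h$, by equivariance. It
shifts the coordinate $t$ by a constant and preserves $U$. We may therefore assume $t(x)=0$, so that
$x=u+d$.

\emph{The next iterate.} By \eqref{eq:norm} and the definition of $N$,
\[
x^+=Tx+q^+,\qquad q^+=\beta T^{-1}q-(\nabla h(x)-Nx)+\zeta .
\]
We apply Statement 2 of Lemma~\ref{lem:h}, together with $T^{-1}=I+O(\omega)$ and $K\le\eta$. This gives
\begin{align}
\label{eq:qbar}
q^+=T\bar q+\zeta,\qquad \bar q=\beta T^{-2}q-Kd+O(\eta\omega\|d\|),
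\end{align}
where $\bar q$ does not depend on $i_k$. By \eqref{eq:noise}, $\|q^+\|\le C\omega/M^3$. So the segment from
$Tx$ to $x^+$ lies in $B(u,r_0/3)\subset\Tube$. Since $t(Tx)=\omega$, Lemma~\ref{lem:tube} gives
$|t(x^+)-\omega|\le C\omega/M^3\le\omega$.

\emph{Removing the projection.} Let $\pi=Tu$ and $\pi^+=x^+-d^+$ be the points of $\Gamma$ nearest to $Tx$
and $x^+$. Then $\|x^+-\pi^+\|^2\le\|x^+-\pi\|^2$ and $\|Tx-\pi\|^2\le\|Tx-\pi^+\|^2$. The sum of these
inequalities gives $\ip{\pi^+-\pi}{q^+}\ge0$. Since $x^+-\pi=Td+q^+$, we obtain
\[
\|d^+\|\le\|Td+q^+\|,\qquad \ip{d^+}{q^+}\le\ip{Td+q^+}{q^+}.
\]
The coefficients of $\|d\|^2$ and $\ip dq$ in $Q$ are positive. Hence $Q(d^+,q^+)\le Q(Td+q^+,q^+)$. Now
$Q(\zeta,\zeta)=(2+2K)\|\zeta\|^2$, and applying $T$ to both arguments multiplies $Q$ by $\sigma^2\le1$. By
\eqref{eq:noise} and \eqref{eq:qbar},
\begin{align}
\label{eq:EQ}
\E_kQ(d^+,q^+)\le Q(d+\bar q,\bar q)+3\eta\Sigma .
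\end{align}

\emph{Dissipation.} Let $D=\|q\|^2+K\|d\|^2$. The choice of $K$ in \eqref{eq:Kr} ensures
\[
\omega\|q\|\|d\|\le D/\sqrt M,\qquad \eta\omega\|d\|^2\le D/M .
\]
Furthermore $T^{-2}=I+O(\omega)$, $\|T^{-2}q\|^2=\sigma^{-4}\|q\|^2=(1+o(\eta))\|q\|^2$, and
$\eta\omega\le K=o(\eta)$. Expanding \eqref{eq:qbar} with these bounds gives
\begin{align*}
\|\bar q\|^2&=\beta^2\|q\|^2-2\beta K\ip qd+O(\eta D/\sqrt M),\\
\ip{\bar q}d&=\beta\ip qd-K\|d\|^2+O(D/\sqrt M).
\end{align*}
We substitute these into the identity
\[
Q(d+\bar q,\bar q)=(2+2K)\|\bar q\|^2+(2\eta+4K)\ip{\bar q}d+(\eta^2+2K)\|d\|^2 .
\]
The two terms $\pm4\beta K\ip qd$ cancel, and $K\|\bar q\|^2+K^2\|d\|^2=o(\eta D)$. For large $M$, we
conclude that
\begin{align}
\label{eq:diss}
Q(d+\bar q,\bar q)=Q(d,q)-(1-\beta^2)\|q\|^2-2\eta K\|d\|^2+O(\eta D/\sqrt M)\le Q(d,q)-\eta D .
\end{align}

\emph{The table.} We have $v=T^{-1}q+(I-T^{-1})x$ and $N+\eta(I-T^{-1})=2I-T-T^{-1}=O(\omega^2)$. Therefore
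$\|\nabla h(x)+\eta v\|\le C(\omega^2+K\|d\|+\eta\|q\|)$, and \eqref{eq:noise} gives
\begin{align}
\label{eq:ES}
\E_k\Sigma^+\le\beta\Sigma+C\omega^4+o(\eta D).
\end{align}

\emph{Conclusion.} Let $\mu=\min\{\eta,\omega\}$. Since $Q(d,q)\le3\|q\|^2+2(\eta^2+K)\|d\|^2$ and
$\mu\eta\le K$, we have $\mu Q(d,q)\le4\eta D$. Combining \eqref{eq:EQ}, \eqref{eq:diss} and \eqref{eq:ES},
\[
\E_k\big[Q(d^+,q^+)+4\Sigma^+\big]\le Q(d,q)+4\Sigma-\frac\eta2D-\eta\Sigma+C\omega^4
\le\Big(1-\frac\mu8\Big)\big(Q(d,q)+4\Sigma\big)+C\omega^4 .
\]
The factor $e^{2\delta t(x^+)}$ is at most $e^{4\delta\omega}=1+o(\mu)$. So
$\E_kU^+\le(1-\mu/16)U+\varpi$ for a suitable $C_2$. By \eqref{eq:small}, $\varpi\le\mu/16$, and
\eqref{eq:track} follows.
\end{proof}

\subsection{Entering the Orbit from Rest (Proposition~\ref{prop:orbit})}
\label{sec:launch}

\begin{lemma}
\label{lem:launch}
Start normalized SAG on $f$ from $x^0=u-(\omega/\Lambda)a$ and $y_i^0=0$, and let
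$k_0=\lceil2/\Lambda\rceil$. With probability at least $1/2$, one has $\|x^k-u\|\le4\omega/\Lambda$ for all
$k\le k_0$, and the state at time $k_0$ is good, with $t(x^{k_0})\le1$ and $U^{k_0}\le1/2$.
\end{lemma}
\begin{proof}
Let $Z$ count the times $k<k_0$ at which $i_k$ repeats an earlier index. Then $\E Z\le\eta k_0^2/2$, so
$Z\le\eta k_0^2$ with probability at least $1/2$. We work on this event. At all other times $k<k_0$, we have
$y_{i_k}^k=0$.

Put $\tilde x^k=(\Lambda/\omega)(x^k-u)$ and $\tilde v^k=v^k/\omega$. Suppose that $k\le k_0$ and
$\|\tilde x^j\|\le4$ for all $j<k$. These points $x^j$ lie within $4\omega/\Lambda=o(r)$ of $u$. By
Lemma~\ref{lem:h}, \eqref{eq:N} and \eqref{eq:f},
\[
\|\nabla h(x^j)\|\le C\omega(\omega+\eta),\qquad \nabla P(x^j)=-\Lambda\omega\,\ip{-\tilde x^j}{a_0}_+\,a_0 .
\]
In particular, all gradients stored so far have norm at most $C\Lambda\omega$. Equation \eqref{eq:norm}
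becomes
\[
\tilde v^{j+1}=\tilde v^j+\Lambda\ip{-\tilde x^j}{a_0}_+\,a_0+e^j,\qquad
\tilde x^{j+1}=\tilde x^j+\Lambda\tilde v^{j+1},
\]
where $e^j=(y_{i_j}^j-\nabla h(x^j))/\omega$ and
\[
\sum_{j<k}\|e^j\|\le C\Lambda Z+Ck_0(\omega+\eta)\le C(\omega+\eta)/\Lambda\le C\varepsilon .
\]
This is a perturbed Euler scheme, with step $\Lambda$, for the equation $\ddot X=\ip{-X}{a_0}_+\,a_0$ with
$X(0)=-a$ and $\dot X(0)=0$. The right side is $1$-Lipschitz. The solution is $X(s)=-a\cos s$ for
$s\le\pi/2$, and $X(s)=(s-\pi/2)a$ afterwards. Its samples $(X(j\Lambda),\dot X(j\Lambda))$ satisfy the
unperturbed scheme up to $O(\Lambda^2)$ per step. The discrete Gr\"onwall inequality gives
\[
\|\tilde x^k-X(k\Lambda)\|+\|\tilde v^k-\dot X(k\Lambda)\|
\le C(1+C\Lambda)^{k_0}(\varepsilon+k_0\Lambda^2)\le C\varepsilon .
\]
Since $\|X(k\Lambda)\|\le3$, we get $\|\tilde x^k\|\le4$. By induction, these bounds hold for all $k\le k_0$.

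At time $k_0$ we thus have
\[
x^{k_0}=u+\frac\omega\Lambda\big((2-\pi/2)a+O(\varepsilon)\big),\qquad v^{k_0}=\omega(a+O(\varepsilon)).
\]
Since $\nabla t(u)=a/\|a\|^2$, Lemma~\ref{lem:tube} gives
$t(x^{k_0})=(\omega/\Lambda)(2-\pi/2+O(\varepsilon))\in(0,1)$. Finally,
\begin{gather*}
(\eta^2+K)\|d^{k_0}\|^2\le C(\eta^2+K)\omega^2/\Lambda^2=o(\omega^2),\qquad
q^{k_0}=(I-T)x^{k_0}+Tv^{k_0}=o(\omega),\\
\Sigma^{k_0}\le\sum_i\|y_i^{k_0}\|^2\le Ck_0\Lambda^2\omega^2=o(\omega^2).
\end{gather*}
Hence $U^{k_0}=o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orbit}]
Lemmas~\ref{lem:tube} and \ref{lem:f} give the dimension, the smoothness and \eqref{eq:fsector}. For
$k\le k_0$, inequality \eqref{eq:slow} follows from Lemma~\ref{lem:launch}. For $k\ge k_0$, let $\mathcal G_k$
be the event that the conclusion of Lemma~\ref{lem:launch} holds and the states at times $k_0,\ldots,k$ are
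all good. On $\mathcal G_k$, Lemma~\ref{lem:track} shows that the next state is good unless $U^{k+1}\ge1$.
Therefore
\[
\E\big[(1-U^{k+1})\mathbf 1_{\mathcal G_{k+1}}\big]\ge\E\big[(1-U^{k+1})\mathbf 1_{\mathcal G_k}\big]
\ge(1-\varpi)\,\E\big[(1-U^k)\mathbf 1_{\mathcal G_k}\big].
\]
At $k=k_0$ the last expectation is at least $1/4$. Since $U^k\ge0$ and $\varpi\le1/2$, it follows that
$\Prob(\mathcal G_k)\ge\frac14e^{-2\varpi k}$. On $\mathcal G_k$ we have $t(x^k)\le1+2\omega k$, and so
\[
\|x^k\|\ge(1-r_0)e^{-\delta(1+2\omega k)}\ge\tfrac12e^{-2\delta\omega k}\|x^0\| .
\]
This proves \eqref{eq:slow} once $C_1\ge2C_2M^6$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conc}

We determined the worst-case rate of SAG, up to absolute constants, on smooth finite sums satisfying the
quadratic constraints of \citet{Hu2017}. The difference between SAG and SAGA which their LMI detected is a
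difference between the algorithms. The bias of SAG acts as inertia, and the resulting cost is governed by
the quasar-convexity of the objective. Several questions remain open.

\medskip
\noindent\textbf{Fixed dimension}: Our spiral uses $O(\log(n\kappa))$ frequencies to stay away from itself.
We do not know whether the full loss already occurs in a fixed dimension.

\medskip
\noindent\textbf{Intermediate bias}: The methods of \citet{Morin2019} and \citet{Driggs2022} interpolate
between SAG and SAGA. It would be useful to know how much bias is compatible with the complexity
$O((n+\kappa)\log(1/\epsilon))$ under sector constraints.

\medskip
\noindent\textbf{Varying stepsizes}: The ramp is tuned to one constant stepsize. Our lower bound does not
cover line searches, restarts or randomized stepsizes.

\appendix

\section{Proof of Lemma~\ref{lem:tube}}
\label{app:tube}

\begin{enumerate}
\item Let $\phi(t)=\frac1J\sum_j\cos(\lambda_jt)$, and draw the $\lambda_j$ independently and uniformly from
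$[1,2]$. For $t\ge1$,
\[
|\E\phi(t)|=\frac{|\sin2t-\sin t|}t\le\frac{2|\sin(t/2)|}t\le2\sin\tfrac12<0.96 .
\]
By Hoeffding's inequality, $\Prob(\phi(t)>0.97)\le e^{-cJ}$. Take a union bound over a grid of mesh $0.01$ in
$[1,1/\delta]$, and note that $\phi$ is even and $2$-Lipschitz. For some $J\le C\log(1/\delta)$, there is
therefore a choice of frequencies with $\phi(t)\le0.99$ whenever $1\le|t|\le1/\delta$. Fix this choice. For
$|t|\le1$ we have $1-\phi(t)\ge1-\cos t\ge t^2/3$. Now
\[
\|e^{tA}u-u\|^2=(1-e^{-\delta t})^2+2e^{-\delta t}(1-\phi(t)).
\]
The second term proves Statement 1 for $|t|\le1/\delta$, and the first proves it for $|t|\ge1/\delta$.

\item The map $e^{tA}$ is a similarity which preserves $\Gamma$, so it is enough to find the nearest point
when $t=0$. For $w\perp a$ and $s\ne0$,
\[
\|u+w-e^{sA}u\|^2-\|w\|^2=\|e^{sA}u-u\|^2-2\ip w{e^{sA}u-u}.
\]
If $|s|\le1$, then $\ip w{e^{sA}u-u}=\ip w{e^{sA}u-u-sa}=O(s^2\|w\|)$. By Statement 1, the right side above
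is then positive for $\|w\|<r_0$, provided $r_0$ is small. If $|s|\ge1$, it is positive provided $2r_0<c_1$.
The origin is also farther from $u+w$ than $u$ is. So $u$ is the unique nearest point.

The nearest point determines $t$ and then $w$, so the map $(t,w)\mapsto e^{tA}(u+w)$ is injective. Its
derivative is invertible because $\ip a{A(u+w)}\ge\|a\|(\|a\|-3r_0)\ge1/2$. Hence it is a diffeomorphism onto
an open set $\Tube$.

If $x\in B(u,r_0/3)$, a nearest point $\pi$ of the closed set $\Gamma$ satisfies $\|x-\pi\|<r_0/3$ and
$\|\pi\|\ge1/2$. Thus $\pi=e^{tA}u$ for some $t$, and $x-\pi$ is orthogonal to the tangent $e^{tA}a$. The
vector $w=e^{-tA}(x-\pi)$ is orthogonal to $a$ and has norm less than $r_0$. So $x\in\Tube$.

\item The coordinate $t(x)$ solves $F(t,x):=\ip{e^{-tA}x-u}a=0$. At $t=0$ and $x=u+w$, we have
$\nabla_xF=a$ and $\partial_tF=-\ip a{Ax}\le-1/2$, and all derivatives of $F$ of order at most two are
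bounded by an absolute constant. Implicit differentiation gives the formula for $\nabla t$ and the bounds
$\|\nabla t\|,\|\nabla^2t\|\le C$ at such points. The general bounds follow from $t(e^{sA}x)=t(x)+s$ and
$\|x\|\le2e^{-\delta t(x)}$. \qed
\end{enumerate}

\end{document}
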